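\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\f}{\Diamond}
\newcommand{\p}{\blacklozenge}
\newcommand{\e}{\varepsilon}
\newcommand{\Kt}{\mathsf{Kt}}
\newcommand{\LKt}{\mathsf{G3Kt}}
\newcommand{\spl}{(\mathsf{split})}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\title{From Structural to Logical Rules\\ for Serial Tense Logics with General Path Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the structural rules for general path axioms can be eliminated from a labeled tense calculus, assuming that time is serial in both directions. The replacements allowed are logical rules on polytree sequents that are sound in every context, have a bounded number of formula variables, and are applied to subformulae and their negations. We show that such rules exist exactly when the logic has Craig interpolation, exactly when it has Lyndon interpolation, and exactly when it belongs to an explicit list. Whenever they exist, one scheme suffices: a common generalization of propagation rules and analytic cut. For finitely many axioms, these properties are decidable. Without seriality, the existence of such rules and both interpolation properties are undecidable.
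\end{abstract}

\section{Introduction}

Labeled sequent calculi turn frame conditions into inference rules in a uniform way~\cite{Neg05}. The resulting rules are structural: they add relational atoms and ignore formulae. In doing so they create cycles, and the sequents of a proof can then no longer be read as nested sequents. It is therefore useful to know when structural rules can be traded for rules that act on formulae and keep sequents tree-shaped.

Ciabattoni, Lyon, Ramanayake and Tiu~\cite{CLRT} studied this for the minimal tense logic $\Kt$ extended with \emph{general path axioms} $\Pi A\to\Sigma A$, where $\Pi,\Sigma\in\{\f,\p\}^*$. For \emph{path axioms}, in which $\Sigma$ is a single diamond, they replaced the structural rules by propagation rules in the style of~\cite{GPT}. All sequents then become \emph{polytrees}, that is, oriented trees. They left open whether any propagation rules do the same for general path axioms. They also asked for which other logics structural rules can be eliminated, and whether the replacing rules can be found effectively.

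We answer these questions for the general path logics that are serial. The following terms are used throughout.
\begin{description}
\item[Serial logic:] one that proves both $\f\top$ and $\p\top$, so that time has no first or last moment.
\item[Logical calculus:] a set of rules on polytree sequents, each sound in every context, with a common bound on the number of formula variables in a rule. The rules may branch, create labels, and have arbitrary side conditions on the polytree (Definition~\ref{def:logical}).
\item[Tame logic:] one axiomatized over $\Kt+\f\top+\p\top$ either by \emph{short} axioms, meaning that $|\Sigma|\le1$, or by \emph{listed} axioms among which there is a transitivity axiom.
\end{description}
The listed axioms are the following, where $n\ge1$ and $\Pi\le\Sigma$ abbreviates $\Pi A\to\Sigma A$.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Transitivity & $\f^{n+1}\le\f$\\ \hline
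Reflexivity and density & $\e\le\f$,\qquad $\f\le\f^{n+1}$\\ \hline
Period & $\e\le\f^n\p$,\qquad $\e\le\p^n\f$,\qquad $\p\le\f^n\p\f$\\ \hline
Confluence & $\p\f\le\f\p$,\qquad $\f\p\le\p\f$,\qquad $\p\f\p\le\f\p^3\f$\\ \hline
\end{tabular}
\end{center}

Our main result, Theorem~\ref{thm:main}, is a dichotomy for serial general path logics. A tame logic has an analytic calculus with a single additional rule scheme, and it has Lyndon interpolation. Every other such logic has no analytic logical calculus and lacks Craig interpolation. For finitely many axioms we can decide which alternative holds (Theorem~\ref{thm:decide}). Without seriality there is no such procedure (Theorem~\ref{thm:undecide}), although the negative half still applies to examples such as $\Kt+(\p\f\le\f\p)$, the obstacle discussed in~\cite{CLRT}.

Structural rule elimination for Horn rules is developed abstractly in~\cite{LO}. Lyon~\cite{Lyo24} relates display proofs to a restricted class of labeled proofs for all primitive tense logics, retaining structural rules. Interpolation is known for path axioms~\cite{LTGC,Lyo21}, also with seriality~\cite{Lyo26}, and Kuznets~\cite{Kuz} proves it for Horn conditions and for a family of transitive Geach logics. These results give sufficient conditions. Failure of interpolation is an established way to exclude calculi of particular formats (see~\cite{GJK}). Here interpolation also \emph{yields} a calculus, and the calculi we exclude need not support any interpolation argument.

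Several of our tools have precedents. Restricting axiom instances to subformulae is the idea behind bounded-analytic calculi~\cite{CLR}. Our counterexamples extend the method of Marx and Areces~\cite{MA} from two models to arbitrarily many, using voltage graphs~\cite{Gro}. The preliminary sorting of Horn consequences is in the spirit of Michaliszyn and Otop~\cite{MO}.

Section~2 introduces the calculi, and Section~3 analyzes general path axioms over serial frames. Section~4 treats tame logics and Section~5 all remaining serial ones. Section~6 concerns decidability, and Section~7 records what is left open.

\section{Labeled and Polytree Calculi for Tense Logics}

\subsection{General Path Logics}

Formulae are in negation normal form, built from literals, $\top$ and $\bot$ by $\land,\lor,\Box,\f,\blacksquare,\p$. The negation of $A$ is $\overline A$. A \emph{string} is an element of $\{\f,\p\}^*$, the empty string is $\e$, and $[\Pi]A$ abbreviates $\neg\Pi\neg A$. The \emph{inverse} $\Pi^-$ reverses $\Pi$ and exchanges the two letters. The \emph{height} $h(\Pi)$ is the number of $\f$ minus the number of $\p$.

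A \emph{$\Pi$-walk} in a frame $(W,R)$ follows an edge forward for each $\f$ of $\Pi$ and backward for each $\p$. We write $xR_\Pi y$ if there is such a walk from $x$ to $y$. The axiom $\Pi\le\Sigma$ is valid exactly when $R_\Pi\subseteq R_\Sigma$. A \emph{general path logic} is $L=\Kt+GP$ for a possibly infinite set $GP$ of such axioms. By Sahlqvist's theorem it is sound and complete for its frames~\cite{BRV}. An \emph{$L$-model} is a model on such a frame. Bounded morphisms are understood for both $R$ and its converse.

Once $L$ is fixed, $\Pi\le\Sigma$ also means that the axiom belongs to $L$. This is a preorder compatible with concatenation and inversion, and we write $\equiv$ for its equivalence. If $L$ is serial, then $\e\le\Pi\Pi^-$ for all $\Pi$. Hence $\Pi\le\Sigma$ whenever $\Sigma$ \emph{cancels} to $\Pi$ by repeated deletion of factors $\f\p$ and $\p\f$. The \emph{mirror image} of a logic exchanges past and future.

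\subsection{Logical Rules}

As in~\cite{CLRT}, a labeled sequent $\R,\Gamma$ consists of relational atoms $Rxy$ and labeled formulae $x:A$. An assignment of points to labels \emph{falsifies} it if it makes $\R$ true and every member of $\Gamma$ false. The calculus $\LKt$ has as initial sequents those containing $x:\top$, or both $x:p$ and $x:\overline p$. Read bottom-up, its other rules are these:
\begin{itemize}
\item replace $x:A\lor B$ by $x:A,x:B$;
\item replace $x:A\land B$ by $x:A$ in one premise and by $x:B$ in the other;
\item replace $x:\Box A$ by $Rxy,y:A$ with $y$ fresh;
\item add $y:A$ in the presence of $Rxy$ and $x:\f A$;
\item the mirror images of the last two rules.
\end{itemize}

\begin{definition}[Logical Calculus]\label{def:logical}
A \emph{logical rule of width $k$} has the form
\[
\frac{\R,\R_1,\Gamma,\Delta_1\qquad\cdots\qquad\R,\R_m,\Gamma,\Delta_m}{\R,\Gamma,\Delta}
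\]
with $m\ge0$. Here $\R$ is a polytree, possibly a single label, and each $\R\cup\R_j$ is a polytree extending it. The formulae of $\Delta,\Delta_1,\dots,\Delta_m$ are built from $k$ variables. An instance renames labels, substitutes formulae for the variables, and takes any context $\Gamma$ on the labels of $\R$.

The rule is \emph{sound} for $L$ if, in every $L$-model, every assignment falsifying $\R,\Delta$ extends to one falsifying some $\R,\R_j,\Delta_j$. A \emph{logical calculus} for $L$ is a set of sound logical rules of bounded width. It is \emph{analytically complete} if every $L$-valid sequent $x:A_1,\dots,x:A_n$ has a derivation in which only subformulae of the $A_i$ and their negations are substituted.
\end{definition}

The set of rules may be infinite, so every side condition on the shape of $\R$ can be expressed. The rules of $\LKt$ have width at most two. Propagation rules, the seriality rules and cut have width one.

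\begin{definition}[The Split Rule]
For a general path logic $L$, the rule $\spl$ is
\[
\frac{\R,\ \R_{\Sigma_1}xu,\ u:B,\ \Gamma\qquad\qquad\R,\ \R_{\Sigma_2}vy,\ v:\overline B,\ \Gamma}{\R,\ \Gamma}
\]
where $\R$ contains a $\Pi$-walk from $x$ to $y$ and $\Pi\le\Sigma_1\Sigma_2$ in $L$. The atoms $\R_{\Sigma_1}xu$ and $\R_{\Sigma_2}vy$ form paths with the indicated strings, and their labels other than $x$ and $y$ are fresh. An empty string gives $u=x$ or $v=y$.
\end{definition}

The structural rule would join $x$ to $y$ by a $\Sigma_1\Sigma_2$-path and so close a cycle. The split rule cuts on $B$ at a point of that path and keeps one half of the path in each premise. It is sound because that point falsifies $B$ or $\overline B$, and it has width one.

\begin{example}
For $\Pi=\Sigma_1=\Sigma_2=\e$ the rule is cut. Now let $x:\f C$ occur in $\Gamma$, and take $\Sigma_1=\f$, $\Sigma_2=\e$ and $B=\overline C$. The left premise is derivable in $\LKt$ and the right premise adds $y:C$. This is the propagation rule of~\cite{CLRT}.
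\end{example}

\section{General Path Axioms over Serial Frames}

\subsection{Five Kinds of Logic}

Fix a serial general path logic $L$ and put $H=\{\Pi\mid\Pi\le\f\}$. This language is closed under cancellation. It is also closed under \emph{substitution}, which replaces a $\f$ by a member of $H$ or a $\p$ by the inverse of one. Let $\D$ be the set of strings of height $0$ that have no prefix of negative height.

\begin{lemma}\label{lem:kinds}
The logic $L$ is of one of the following kinds:
\begin{enumerate}
\item[(I)] $H\subseteq\{\e,\f,\p\}$;
\item[(II)] $H\subseteq\f^*$, and $L$ contains a transitivity axiom;
\item[(III)] $H=\f(\p\f)^*$, the language generated by $\f\p\f\le\f$;
\item[(IV)] up to mirror image, $H=\f\D$, the language generated by $\f\f\p\le\f$;
\item[(V)] $H$ contains $\f\p\f$ and at least one of $\f\f\p$ and $\p\f\f$.
\end{enumerate}
If $\Pi\le\e$ for a nonempty $\Pi$, then $L$ is of kind V.
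\end{lemma}

\begin{proof}
If $\Pi\le\e$ and $a$ is the first letter of $\Pi$, then $aa^-\le\Pi\Pi^-\le\e$, which gives (V). If $H$ contains both $\f\f\p$ and $\p\f\f$, then $\f\p\f\le\f(\p\f\f)\p\le\f$, which also gives (V).

Suppose that (I) and (II) fail. Then $H$ has a string of length at least two and a string containing $\p$. By substitution it has a string $\Lambda$ with both properties.

Assume first that all members of $H$ have height $1$. A member cancels to $\f\f\p$ if it has a prefix of height $2$, and to $\p\f\f$ if it has a prefix of height $-1$. It cancels to $\f\p\f$ if a prefix of height $1$ extends to a prefix of height $0$. So if $H$ contains neither $\f\f\p$ nor $\p\f\f$, it is included in $\f(\p\f)^*$, and $\Lambda$ yields equality. If $H$ contains $\f\f\p$ and (V) fails, it is included in $\f\D$. Equality holds because in any member of $\f\D$ other than $\f$, the first factor $\f\p$ is preceded by $\f$ and can be absorbed. The case of $\p\f\f$ is the mirror image.

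Otherwise cancellation puts into $H$ one of $\e$, $\p$, $\f^n$ or $\p^n$, with $n\ge2$. In each case $H$ contains some $\p^m$ with $m\ge2$. If $\e\in H$, we can delete letters from $\Lambda$ to obtain $\p$. If $\p\in H$, we can turn $\Lambda$ into $\p^{|\Lambda|}$. If $\f^n\in H$, we repeatedly substitute $\p^n$ for a $\p$ in $\Lambda$ and then cancel. Now $\f^m\p^{m-1}$ and $\p^{m-1}\f^m$ belong to $H$, and they cancel to $\f\f\p$ and $\p\f\f$.
\end{proof}

We shall move letters across an axiom as follows. If $\Sigma=\Sigma_1\Lambda\Sigma_2$ and $\Sigma_1^-\Sigma\Sigma_2^-\le\Lambda$, then over $L$ the axioms
\begin{equation}\label{eq:res}
\Pi\le\Sigma\qquad\text{and}\qquad\Sigma_1^-\Pi\Sigma_2^-\le\Lambda
\end{equation}
are equivalent. The forward direction is immediate, and the converse uses $\Pi\le\Sigma_1\Sigma_1^-\Pi\Sigma_2^-\Sigma_2$.

\begin{lemma}\label{lem:five}
Every logic of kind V is axiomatized over $\Kt+\f\top+\p\top$ by short axioms.
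\end{lemma}

\begin{proof}
By symmetry let $\f\p\f,\f\f\p\in H$. A member of $\D\f\D$ other than $\f$ begins with $\f\p\f$ or contains $\f\f\p$, so $\D\f\D\subseteq H$ by induction. Given a nonempty $\Sigma$, write $\Sigma=\Sigma_1a\Sigma_2$ with the letter $a$ adjacent to a position of least height. Then $\Sigma_1^-\Sigma\Sigma_2^-$ lies in $\D\f\D$ if $a=\f$, and its inverse does if $a=\p$. Thus \eqref{eq:res} applies with $\Lambda=a$.
\end{proof}

\subsection{Strings in the Presence of Transitivity}

Let $L$ be serial and contain a transitivity axiom. Then $S=\{s\ge0\mid\f^{1+s}\le\f\}$ is a nonzero submonoid of $\N$. It contains all large multiples of its greatest common divisor $d$. A \emph{run} of a string is a maximal block of equal letters. The \emph{shape} of a string shortens each run to one letter.

\begin{lemma}\label{lem:shape}
Suppose that $\Sigma$ has at least two runs, that the shape of $\Pi$ is a subsequence of the shape of $\Sigma$, and that $h(\Pi)\equiv h(\Sigma)\pmod d$. Then $\Pi\le\Sigma$ follows from seriality and the transitivity axioms of $L$.
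\end{lemma}

\begin{proof}
If $i\equiv j\pmod d$, then $\f\p\equiv\f^{1+i}\p^{1+j}$. For either direction, insert $\f^k\p^k$ in the middle for a suitable large $k$ and shorten each run by an element of $S$. The same holds for $\p\f$. Hence two adjacent runs can be lengthened by congruent amounts.

If $\Pi$ and $\Sigma$ have the same shape, we use this from left to right to make corresponding runs congruent in length. The last pair is then congruent because the heights are. Adding multiples of $d$ makes the strings equal. In general, we first extend the shape of $\Pi$ by attaching copies of $\f\p$ and $\p\f$ at its ends.
\end{proof}

For a shape $\sigma$ of length at least two, $(\sigma)_h$ denotes any string of that shape whose height is congruent to $h$ modulo $d$. The period axioms are then the axioms $\e\le(\f\p)_e$, $\e\le(\p\f)_e$ and $\p\le(\f\p\f)_{e-1}$.

The integers $e$ with $\p\le(\f\p\f)_{e-1}$ form a union of cosets of $d\Z$ that contains $0$. They are closed under addition, as one sees by substituting into the middle letter of $\f^i\p\f^j$. So they form a group $g\Z$, where $g$ divides $d$.

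\begin{lemma}\label{lem:period}\leavevmode
\begin{enumerate}
\item[(a)] If $\Sigma$ has at least three runs, the shape of $\Pi$ is a subsequence of its shape, and $h(\Pi)\equiv h(\Sigma)\pmod g$, then $\Pi\le\Sigma$.
\item[(b)] If $\e\le(\f\p)_e$ or $\e\le(\p\f)_e$, then $g$ divides $e$.
\item[(c)] If $L$ contains a confluence axiom, then (a) holds without the condition on shapes. If $\p\f\le\f\p$, then moreover $\Pi\le(\f\p)_h$ for all $h\equiv h(\Pi)\pmod g$.
\item[(d)] If $\f\le\f^{n+1}$ with $n\ge1$, then $n\in S$, $S=d\N$ and $\f\equiv\f^{1+d}$. If $\e\le\f$, then $S=\N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:shape}, $\Pi$ is below a string with the shape of $\Sigma$ whose second run is one letter. Apply $\p\le(\f\p\f)_{e-1}$ or its inverse to that letter to correct the height.

(b) We have $\p\le(\f\p)_e\p$ or $\p\le\p(\p\f)_e$, and both strings are below $(\f\p\f)_{e-1}$.

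(c) Each of the first two confluence axioms implies the third, since $\f\p\p$ and $\p\p\f$ are below $\f\p^3\f$. The third gives $\Pi\le(\f\p\f)_{h(\Pi)}$ by induction on $\Pi$, the only nontrivial step being $\f^i\p\f\cdot\p\le\f^{i+1}\p^3\f$. Inversion gives $\Pi\le(\p\f\p)_{h(\Pi)}$, and (a) applies to one of these two bounds. For the last claim, use $\p\f\le\f\p$ to move every $\p$ of $(\f\p\f)_h$ to the right.

(d) For nonzero $s\in S$ we have $\f^{1+n}\le\f^{1+sn}\le\f$. If $d$ divides $m$, then $\f^{1+m}\le\f^{1+m+kn}\le\f$ for large $k$. Hence $S=d\N$ and $\f\le\f^{1+n}\le\f^{1+d}$. Finally, $\e\le\f$ gives the density axiom with $n=1$.
\end{proof}

\section{From Tame Axioms to Logical Rules}

Let $L$ be any general path logic, and let $\Phi$ be a finite nonempty set of formulae closed under subformulae and negation. Let $\Theta(\Phi)$ consist of the theorems
\[
\Sigma_1\overline B\ \lor\ [\Pi]\,\Sigma_2^-B\qquad(B\in\Phi,\ \Pi\le\Sigma_1\Sigma_2).
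\]
A \emph{$\Phi$-model} is a model, on an arbitrary frame, in which $\Theta(\Phi)$ holds everywhere. Taking $\Sigma_2=\e$ shows that it satisfies $\Pi B\to\Sigma B$ for all $B\in\Phi$ and $\Pi\le\Sigma$. If $L$ is serial, then $\Theta(\Phi)$ contains $\f\overline B\lor\f B$ and its mirror image, so $\Phi$-models are serial.

We call $L$ \emph{repairable} if, for every $\Phi$, every $\Phi$-model admits a surjection onto an $L$-model that preserves the truth values of the formulae in $\Phi$.

\begin{lemma}\label{lem:use}
If $L$ is repairable, then $\LKt+\spl$ is analytically complete for $L$, and $L$ has Lyndon interpolation.
\end{lemma}

\begin{proof}
Suppose that $x:A_1,\dots,x:A_n$ has no analytic derivation, and let $\Phi$ be the closure of the $A_i$. Apply the rules bottom-up in a fair order, using $\spl$ for all $B\in\Phi$. K\"onig's lemma gives an infinite branch. Its labels and relational atoms form a frame, on which we make $p$ true at $y$ exactly when $y:\overline p$ occurs. By induction on formulae, every labeled formula of the branch is false. Fairness for $\spl$ says that this is a $\Phi$-model. Hence an $L$-model falsifies the sequent.

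For interpolation, let $L\vdash A\to C$. Form $A^1$ and $C^2$ by renaming each atom $p$ to $p^1$ and $p^2$, respectively, and let $\Phi_1,\Phi_2$ be their closures. For each literal $\ell$ occurring in both $A$ and $C$, take a fresh atom $r_\ell$. Let $\Theta_1$ consist of $\Theta(\Phi_1)$ and all $\ell^1\to r_\ell$. Let $\Theta_2$ consist of $\Theta(\Phi_2)$ and all $r_\ell\to\ell^2$.

We claim that $A^1\to C^2$ holds in each model that satisfies $\Theta_1\cup\Theta_2$ everywhere. Repair such a model for $\Phi_1\cup\Phi_2$. The implications $\ell^1\to\ell^2$ still hold everywhere. We can therefore value the original atoms so that $\ell^1\to\ell$ holds for all literals of $A$, and $\ell\to\ell^2$ holds for all literals of $C$. By monotonicity, $A^1$ implies $A$, hence $C$, hence $C^2$.

By compactness, $\Kt\vdash(E_1\land A^1)\to(E_2\to C^2)$, where $E_i$ is a conjunction of members of $\Theta_i$ prefixed by boxes. The logic $\Kt$ has Lyndon interpolation~\cite[Section~6.2]{Lyo21}: each valid implication has an interpolant all of whose literals occur on both sides. Here the only such literals are the $r_\ell$. Substituting $p$ for $p^1,p^2$ and $\ell$ for $r_\ell$ turns $E_1,E_2$ into theorems of $L$, and gives a Lyndon interpolant for $A\to C$.
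\end{proof}

\subsection{Short Axioms}

\begin{lemma}\label{lem:short}
For every general path logic $L$, each $\Phi$-model maps onto a model that validates all short axioms of $L$, and all formulae $\Pi\top\to\Sigma\top$ with $\Pi\le\Sigma$. The map preserves truth values in $\Phi$. In particular, tame logics given by short axioms are repairable.
\end{lemma}

\begin{proof}
Identify $x$ and $y$ if $xR_\Pi y$ for some $\Pi\le\e$. Put an edge from the class of $x$ to the class of $y$ if $xR_\Pi y$ for some $\Pi\le\f$. A $\Pi$-walk between two classes expands to a walk between any of their representatives, with a string below $\Pi$. This gives the short axioms. Since the endpoint satisfies some $B\in\Phi$, it also gives $\Pi\top\to\Sigma\top$.

By the instances $\Pi B\to\Sigma B$, identified points agree on $\Phi$ and new edges respect the boxes in $\Phi$. Old edges are retained, so truth is preserved by induction.
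\end{proof}

\subsection{Listed Axioms}

\begin{lemma}\label{lem:listed}
A tame logic given by listed axioms is repairable and has the finite model property.
\end{lemma}

\begin{proof}
Let $S,d,g$ be as in Section~3.2. Take a $\Phi$-model with relation $R$, which we may assume connected. Congruences are modulo $d$ unless stated otherwise.

\textbf{Main families.} Each formula $D\in\Phi$ of the form $\Box C$ or $\p C$ gives a family of sets:
\begin{align*}
D=\Box C:&\quad P_n=\{x\mid x\models\Box^mC\text{ for all $m\ge0$ with }m+n\in1+S\}&&(n\ge0),\\
D=\p C:&\quad P_n=\{x\mid x\models\p^mC\text{ for some $m\ge0$ with }m-n\in1+S\}&&(n\le0).
\end{align*}
Each family has finitely many distinct members, $P_0$ is the truth set of $D$, and $P_{n+s}\subseteq P_n$ for $s\in S$. Reversing time and taking complements exchanges the two sorts of family.

A pair $(x,y)$ \emph{respects} a family if $x\in P_n$ implies $y\in P_{n+1}$ whenever both sets are defined. All edges of $R$ do so. If $y$ is reached from $x$ by $j$ respecting steps, then
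\begin{equation}\label{eq:persist}
x\in P_n\ \text{ and }\ j+n-n'\in S\quad\Longrightarrow\quad y\in P_{n'}.
\end{equation}
To see this, apply the inclusion $P_{m+s}\subseteq P_m$ after the $j$ steps for a family of the first sort, and before them for one of the second.

\textbf{Final and initial points.} Call $z$ \emph{final} if any two points reached from it by congruent numbers of forward $R$-steps lie in the same sets $P_n$. Successors of final points are final.

Every point reaches a final point. Let $E(z)$ be the finite set of pairs $(P_n,r)$, with $r\in\Z_d$, such that $P_n$ contains every point $j\equiv r$ steps after $z$. Choose a reachable $z$ with $E(z)$ maximal, and suppose that one point $j\equiv r$ steps after $z$ is in $P_n$. Continue far beyond that point to some $z'$, making the total number of steps divisible by $d$. Then $E(z')\supseteq E(z)$, and $(P_n,r)\in E(z')$ by \eqref{eq:persist}. Hence $(P_n,r)\in E(z)$, and $z$ is final.

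\emph{Initial} points are defined and obtained symmetrically. Applying \eqref{eq:persist} along a long forward or backward walk gives:
\begin{equation}\label{eq:profile}
\begin{aligned}
&\text{a final $z$ is in $P_n$ iff $D$ holds $j\equiv-n$ steps after $z$;}\\
&\text{an initial $z$ is in $P_n$ iff $D$ holds $j\equiv n$ steps before $z$.}
\end{aligned}
\end{equation}

\emph{Claim 1. Let $u$ be final, $uR_\Pi w$ and $w\models D$. Then $u\in P_n$ if $\Pi\le(\f\p)_{-n}$, and also if $w$ is initial and $\Pi\le(\f\p\f)_{-n}$.}

In the first case $u\models\f^i\p^jD$ with $i-j\equiv-n$. By \eqref{eq:persist}, $D$ holds $i-j+s$ steps after $u$ for large $s\in S$. In the second case take $\Sigma_1=\f^i$ with $i\equiv-n$ positive, and $\Sigma_2=\p^s\f^s$ with $s\in S$ positive. Since $w$ is initial, \eqref{eq:persist} shows that $\Sigma_2^-\overline D$ is false at $w$. The member of $\Theta(\Phi)$ for $B=\overline D$ then gives $u\models\f^iD$. In both cases \eqref{eq:profile} proves the claim.

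\textbf{The new relation.} We add \emph{auxiliary families} $(Q_r)_{r\in\Z_g}$, which $R$ also respects.
\begin{itemize}
\item If $L$ contains a confluence axiom, fix a point $o$. Let $Q_r$ contain the ends of all walks from $o$ of height $r$ modulo $g$. A pair respects this family exactly when it is joined by an $R$-walk of height $1$ modulo $g$.
\item Otherwise take one family for each $D$. Its member $Q_r$ contains the points that lie $j\equiv r\pmod g$ steps after an initial point satisfying $D$.
\end{itemize}
Let $R'$ consist of all pairs that respect all main and auxiliary families. It contains $R$. If $xR'y$, then $x\models\Box C$ implies $y\models C$, and $x\models C$ implies $y\models\p C$, for these modal formulae in $\Phi$. So passing to $R'$ preserves truth in $\Phi$.

By \eqref{eq:persist}, and since $g$ divides $d$, the relation $R'$ validates the transitivity axioms of $L$. Lemma~\ref{lem:shape} is therefore available for $R'$. If $\e\le\f$, then $S=\N$, $g=1$ and $P_n\subseteq P_{n+1}$, so $R'$ is reflexive.

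\emph{Claim 2. If $v$ is initial, $u$ is final, and $(v,u)$ respects the auxiliary families, then $vR'u$.}

Let $v\in P_n$. By \eqref{eq:profile}, an initial point $w\models D$ lies $j\equiv n$ steps before $v$. With a confluence axiom, there is an $R$-walk from $u$ to $w$ of height $-n-1$ modulo $g$. Without one, $v\in Q_n$ and so $u\in Q_{n+1}$. This gives a purely backward walk of that height modulo $g$ from $u$ to some initial point satisfying $D$. By Lemma~\ref{lem:period}(c) or (a), the string of the walk is below $(\f\p\f)_{-n-1}$. Claim~1 yields $u\in P_{n+1}$.

\textbf{Period and confluence axioms.} We check that $R'$ validates those that belong to $L$. The axioms $\e\le(\p\f)_e$ and $\f\p\le\p\f$ are symmetric to the first and last cases below.

For $\e\le(\f\p)_e$ with $e\ge0$, take any $x$, a final $u$ that is $i$ steps after $x$, and a point $u'$ that is $e+1$ steps after $u$. If $u\in P_n$, then $D$ holds $j\equiv-n$ steps after $u$, and $\f^j\le(\f\p)_{e-n}$. By Claim~1 and \eqref{eq:profile}, $D$ holds $j'\equiv e-n$ steps after $u$, so $u'\in P_{n+1}$. The pair $(u,u')$ respects the auxiliary families because $g$ divides $e$. Thus $uR'u'$, which gives a closed $\f^{i+e+1}\p^{i+1}$-walk at $x$.

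For $\p\le(\f\p\f)_{e-1}$, let $yR'x$. Take a final $u$ that is $i\equiv e$ steps after $x$, and an initial $v$ that is $k\equiv0$ steps before $y$, with $i,k>0$. A forward $R'$-walk of length $1$ modulo $g$ leads from $v$ to $u$, so $vR'u$ by Claim~2. This gives an $\f^i\p\f^k$-walk from $x$ to $y$.

For $\p\f\p\le\f\p^3\f$, let $xR'_{\p\f\p}y$ and choose $u,v$ in the same way with $i\equiv k\equiv0$. An $R$-walk of height $1$ modulo $g$ leads from $v$ to $u$, and Claim~2 applies again.

For $\p\f\le\f\p$, let $xR'_{\p\f}y$ and take a final $u$ that is $i\equiv1$ steps after $x$. For $z\in\{x,y\}$ there is an $R$-walk from $u$ to $z$ of height $-1$ modulo $g$. If $z\in P_n$, then by \eqref{eq:persist} this walk extends to one of height $-n-1$ modulo $g$ that ends in $D$. Lemma~\ref{lem:period}(c) and Claim~1 give $u\in P_{n+1}$. Hence $xR'u$ and $yR'u$.

\textbf{Density.} Whether $xR'y$ holds depends only on which of finitely many sets contain $x$ and $y$. If $L$ contains a density axiom, then $S=d\N$, so the powers $(R')^{1+kd}$ decrease and eventually stabilize. Let $R''=(R')^M$ be the stable value, with $M\equiv1$.

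We have $(R'')^{1+kd}=R''$ for all $k$, which gives the transitivity and density axioms. If $\Sigma$ has at least two runs, Lemma~\ref{lem:shape} gives $R''_\Sigma=R'_\Sigma$. As $R''\subseteq R'$, the period and confluence axioms survive, and reflexivity survives too. Diamonds in $\Phi$ keep a witness, because the original model satisfies $\f C\to\f^MC$ and $\p C\to\p^MC$. So we use $R''$ in place of $R'$.

Finally, identify points that agree on $\Phi$ and on all the families. This gives a finite bounded morphic image. Since every $L$-model is a $\Phi$-model, the finite model property follows.
\end{proof}

\section{From the Remaining Axioms to Countermodels}

\subsection{Twists}

To refute a calculus we build a model that violates $L$, but in which no small number of subformulae can detect the violation.

\begin{definition}[Twist]
Let $N\ge2$. An \emph{$N$-twist} for $L$ consists of a frame $T$ with a finite coloring, subsets $Y_1,\dots,Y_N$, a point $x$, and strings $\Pi\le\Sigma$ in $L$, such that:
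\begin{enumerate}
\item[(T1)] for each $i$ there is a bounded morphism from $T$ onto a frame for $L$ that identifies only points agreeing on their color and on all $Y_j$ with $j\ne i$;
\item[(T2)] for some color sequence $\kappa$ there are $\Pi$-walks from $x$ with colors $\kappa$, and all of them end in $Y_1\cap\dots\cap Y_N$;
\item[(T3)] for each color sequence $\lambda$ there is an index $i(\lambda)$ such that no $\Sigma$-walk from $x$ with colors $\lambda$ ends in $Y_{i(\lambda)}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:twist}
A general path logic with an $N$-twist for every $N\ge2$ has neither Craig interpolation nor an analytically complete logical calculus.
\end{lemma}

\begin{proof}
Express the colors by Boolean formulae that are tautologically exclusive and exhaustive, and let further atoms $p_i$ denote the $Y_i$. Let $\langle\Pi,\kappa\rangle A$ be the formula saying that a $\Pi$-walk with colors $\kappa$ ends in $A$, and let $[\Pi,\kappa]$ be its dual. Put
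\[
A_i=\langle\Pi,\kappa\rangle\top\ \land\ [\Pi,\kappa]p_i\ \land\bigwedge_{i(\lambda)=i}[\Sigma,\lambda]\overline{p_i},
\]
where $\lambda$ ranges over the sequences of length $|\Sigma|+1$. All $A_i$ hold at $x$. In $L$ their conjunction implies $\Pi\bigwedge_ip_i$, hence $\Sigma\bigwedge_ip_i$, which is contradictory for every $\lambda$. So $x:\overline{A_1},\dots,x:\overline{A_N}$ is $L$-valid and is falsified in $T$.

Let $N=2$. An interpolant $I$ of $A_1\to\overline{A_2}$ would give theorems $A_1\to I$ and $I\to\overline{A_2}$, each omitting one $p_i$. By (T1) both would hold in $T$, which is impossible.

Now take a logical calculus of width less than $N$, and an inference in an analytic derivation of the above sequent. Each substituted formula contains at most one $p_j$, so some $p_i$ occurs in none of them. Their truth sets are thus preimages under the $i$-th morphism of (T1). Suppose that an assignment falsifies the conclusion in $T$. By soundness, its image extends to an assignment falsifying some $\R,\R_j,\Delta_j$. The atoms $\R_j$ form trees attached to $\R$, so this extension lifts along the bounded morphism, and a premise is falsified in $T$. The derivation would therefore have an infinite branch.
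\end{proof}

A \emph{graph} will be a directed multigraph whose edges can be walked in both directions. Suppose that each edge $e$ of $G$ carries a vector $\nu(e)\in\Z_2^N$. The cover $\widehat G$ has vertices $(v,z)$ with $z\in\Z_2^N$, and for each edge $e$ from $u$ to $v$ it has edges from $(u,z)$ to $(v,z+\nu(e))$~\cite{Gro}. Deleting the $i$-th coordinate gives a graph $\widehat G_i$. Edges lift in both directions along $\widehat G\to\widehat G_i$, so this map induces a bounded morphism in each of the constructions below. Covers inherit their colors from $G$.

\begin{lemma}\label{lem:graph}
Let $K$ be a finite graph, let $X$ be a simple path from $x$ to $y$ (possibly of length $0$) with a homomorphism to $K$, and let $n\ge1$. There is a graph $G\supseteq X$, with a homomorphism to $K$, a finite coloring of vertices and edges, and vectors $\nu(e)$, such that:
\begin{enumerate}
\item[(a)] each vertex and edge of $X$ has a color of its own, $\nu$ vanishes on $X$, and $X$ is an induced subgraph if $n\ge2$;
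\item[(b)] for all vertices $u,v$ of any $\widehat G_i$, every walk of length at least $n$ in $K$ between their images is the image of a walk from $u$ to $v$;
\item[(c)] a walk of length at most $n$ from $x$ to $y$ in $G$ either reduces to $X$ by deleting immediate reversals, or has length $n$ and a nonzero $\nu$-sum $c$, with all its edges and inner vertices colored $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $X$ and proceed in $\omega$ stages. At each stage consider all existing vertices $u,v$, all walks in $K$ as in (b), and all nonzero $c\in\Z_2^N$. For each choice add a fresh path from $u$ to $v$ over that walk, with edges and inner vertices colored $c$. Its first edge carries $c$ and the others carry $0$.

Property (a) is clear. Property (b) holds because every vector of length $N-1$ extends to a nonzero vector of length $N$. For (c), delete all immediate reversals. If the result is not $X$, consider an added path of the latest stage that it uses. The inner vertices of this path meet no other edges of that or an earlier stage, so the walk traverses the whole path. The path has length at least $n$, so it is the entire original walk.
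\end{proof}

For the rest of this section, $L=\Kt+GP$ is serial and $L_0\subseteq L$ is a tame logic of one of the kinds I--IV. From each axiom of $GP$ the proofs below compute finitely many consequences over $L_0$, called its \emph{traces}. Every trace is short or, if $L_0$ is of kind II, short or listed. A short axiom is its own trace. We call $L_0$ \emph{saturated} if it contains all traces.

\subsection{Logics without Transitivity}

\begin{lemma}\label{lem:nontrans}
If $L_0$ is saturated and of kind I, III or IV, then $L=L_0$ or $L$ has an $N$-twist for every $N\ge2$.
\end{lemma}

\begin{proof}
In each case we discard axioms that visibly belong to $L_0$, including the short ones. If none remains, then $L=L_0$.

\textbf{Kind I.} Discard $\Pi\le\Sigma$ if $\Pi$ arises from $\Sigma$ by replacing each letter with a string below it in $L_0$ and then cancelling. Choose a remaining axiom with $n=|\Sigma|\ge2$ least. Apply Lemma~\ref{lem:graph}, with $K$ a single loop and $X$ a path with string $\Pi$. Let $T$ be $\widehat G$, closed under reflexivity or symmetry as $L_0$ requires. Start at $(x,0)$ and put $Y_j=\{(y,z)\mid z_j=0\}$.

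In $\widehat G_i$ every string of length at least $n$ relates all pairs, which gives (T1). The colors of $X$ give (T2). A $\Sigma$-walk from $(x,0)$ to $(y,z)$ projects to a walk of length at most $n$ in $G$. This walk does not reduce to $X$, since the axiom was not discarded. By (c), its colors determine $z$, and $z\ne0$. An index $i$ with $z_i=1$ gives (T3).

\textbf{Kind III.} A serial relation validating $\f\p\f\le\f$ is a union of rectangles $U_k\times V_k$, where both the $U_k$ and the $V_k$ partition the frame. Thus the frames for $L_0$ are the line graphs of graphs without sources or sinks. Their points are the edges of the graph, and $eRe'$ holds when the head of $e$ is the tail of $e'$.

Let $\Sigma^\circ$ result from $\Sigma$ by deleting one letter from each run. For $\Sigma\ne\e$, we have $eR_\Sigma e'$ exactly when the graph has a $\Sigma^\circ$-walk from one end of $e$ to one end of $e'$. The first and last letters of $\Sigma$ determine which ends. The edges of this walk are the points of the $\Sigma$-walk that lie between two equal letters.

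If $\Sigma^\circ=\e$, then \eqref{eq:res}, with $\Lambda$ the first letter of $\Sigma$, gives an equivalent short axiom. This is a trace, so we discard the axiom. Otherwise let $a$ and $b$ be the first and last letters of $\Sigma$. Since $aa^-\Sigma b^-b\equiv\Sigma$, we may replace $\Pi$ by $aa^-\Pi b^-b$, so that $\Pi$ and $\Sigma$ use the same ends. Discard the axiom if $\Sigma^\circ$ cancels to $\Pi^\circ$.

Choose a remaining axiom with $n=|\Sigma^\circ|$ least. Apply Lemma~\ref{lem:graph}, with $K$ a loop and $X$ a path with string $\Pi^\circ$, and let $T$ be the line graph of $\widehat G$. Start at an edge whose relevant end is $(x,0)$. Let $Y_j$ contain the edges whose relevant end is some $(y,z)$ with $z_j=0$. As before, (b), (a) and (c) give (T1), (T2) and (T3).

\textbf{Kind IV.} By symmetry let $H=\f\D$ in $L_0$. Then $\f\Delta\equiv\f$ and $\Delta\p\equiv\p$ for all $\Delta\in\D$. Given $\Pi\le\Sigma$, shift heights so that the lowest level reached by $\Sigma$ is $0$. Call a letter \emph{low} if it moves between levels $0$ and $1$. Write $\Sigma=\Sigma_1\Lambda\Sigma_2$, where $\Lambda$ runs from the first low letter to the last. Let $Z$ be the alternating string of low letters. Absorbing the factors in $\D$ shows $\Sigma_1^-\Sigma\Sigma_2^-\equiv Z\equiv\Lambda$. By \eqref{eq:res}, the axiom is equivalent to $\Pi'\le Z$, where $\Pi'=\Sigma_1^-\Pi\Sigma_2^-$.

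Let $Z$ lead from level $i$ to level $j$. We take $\f^{1+i}\Pi'\p^j\le\f$ as a trace. Since it lies in $L_0$, the string $\Pi'$ also leads from level $i$ to level $j$ without going below $0$. If $\Pi'$ has no low letter, then either $\Pi'=\e\le Z$, or $i=j=1$ and $\Pi'\le\p\f\Pi'\equiv\p\f\le Z$. Otherwise $\Pi'$ is equivalent to its alternating string $Z'$ of low letters. The axiom $Z'\le Z$ holds by cancellation if $|Z'|\le|Z|$, and we take it as a further trace if $|Z|=1$. So the remaining axioms have the form $Z'\le Z$ with $|Z'|>|Z|\ge2$.

Choose one with $n=|Z|$ least. Apply Lemma~\ref{lem:graph}, with $K$ a single edge from a \emph{lower} to an \emph{upper} vertex and $X$ a path with string $Z'$. Obtain $T$ from $\widehat G$ by attaching a separate infinite forward ray to each upper vertex, and adding one infinite backward ray whose last point precedes all lower vertices. The rays get a new color.

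The corresponding frame over $\widehat G_i$ is serial and validates $\f\f\p\le\f$. Alternating walks stay between two consecutive levels. The remaining axioms hold within $\widehat G_i$ by (b), and between other consecutive levels because these form disjoint unions of stars. This gives (T1). With $(x,0)$ and the $Y_j$ as in kind I, (T2) and (T3) follow for $Z'\le Z$, since a $Z$-walk is too short to reduce to $X$.
\end{proof}

\subsection{Logics with Transitivity}

Let $L_0$ be saturated and of kind II, and let $S,d,g$ refer to $L_0$.

\begin{lemma}\label{lem:remain}
Up to inversion, an axiom $\Pi\le\Sigma$ of $GP$ outside $L_0$ has one of two forms:
\begin{enumerate}
\item[($\alpha$)] $\f^m\le\f^n$, where $m\equiv n\pmod d$, $m\ne1$, $n\ge2$, and $d\ge2$ if $m=0$;
\item[($\beta$)] $\Sigma$ has at least four runs, or it has three and $\Pi$ is a possibly empty power of its first letter.
\end{enumerate}
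If form ($\beta$) occurs, then $L_0$ contains no confluence axiom.
\end{lemma}

\begin{proof}
The axiom is not short. Put $e=h(\Sigma)-h(\Pi)$.

\textbf{One run.} Let $\Sigma=\f^n$ and choose $j\ge0$ with $n+j\in1+S$. The trace $\Pi\f^j\le\f$ shows that $\Pi=\f^m$ with $m\equiv n\pmod d$. If $m=1$, the axiom is listed, and we take it as a trace. If $m=0$ and $d=1$, then $\e\le\f^{nk}\le\f$ for large $k$, and the trace $\e\le\f$ implies the axiom. This leaves ($\alpha$).

\textbf{Two runs.} By symmetry let $\Sigma$ have shape $\f\p$. The string $\Pi$ cancels to some $\f^i$ or $\p^i$. Hence $\e\le\Sigma\p^i$ or $\e\le\f^i\Sigma$, which is the trace $\e\le(\f\p)_e$. Inserting it repeatedly between the two runs shows $\Sigma\equiv(\f\p)_{h(\Pi)}$ in $L_0$.

If $\Pi$ has no factor $\p\f$, the axiom is in $L_0$ by Lemma~\ref{lem:shape}. Otherwise $(\p\f)_{h(\Pi)}\le\Pi$. For $j\ge0$ congruent to $h(\Pi)$ modulo $d$ we get
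\[
\p\f\le(\p\f)_{h(\Pi)}\p^j\le\Sigma\p^j\equiv\f\p.
\]
The trace $\p\f\le\f\p$ puts the axiom into $L_0$ by Lemma~\ref{lem:period}(c).

\textbf{At least three runs.} If $L_0$ contains a confluence axiom, then
$\p\le\p\Pi\Pi^-\le\p\Sigma\Pi^-\le(\f\p\f)_{e-1}$
gives a trace. So $g$ divides $e$, and the axiom is in $L_0$ by Lemma~\ref{lem:period}(c). Hence $L_0$ contains no confluence axiom.

It remains to exclude that $\Sigma$ has shape $\f\p\f$ while $\Pi$ contains $\p$. In that case $\p^j\le\Pi$ for some $j\ge1$ with $-j\equiv h(\Pi)\pmod d$. From $\p\le\f^{j-1}\p^j$ we get the trace $\p\le\f^{j-1}\Sigma$, so $g$ divides $e$. Since the axiom is outside $L_0$, Lemma~\ref{lem:period}(a) shows that the shape of $\Pi$ contains $\p\f\p$. For $i\ge0$ with $i+h(\Pi)\equiv-1\pmod d$ we obtain
\[
\p\f\p\le\f^i\Pi\le\f^i\Sigma\le\f\p^3\f.
\]
This trace is a confluence axiom, a contradiction.
\end{proof}

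\begin{lemma}\label{lem:beta}
If form ($\beta$) occurs, then $L$ has an $N$-twist for every $N\ge2$.
\end{lemma}

\begin{proof}
Let $K$ have a lower and an upper vertex, with one edge from the former to the latter for each \emph{weight} in $\Z_g$. For a graph $G$ mapped to $K$, define a frame $F(G)$ on the pairs $(v,r)$ with $r\in\Z_g$. The successors of $(v,r)$ are $(v,r+1)$ and, for each edge of weight $w$ from $v$ to $v'$, the point $(v',r+1+w)$.

A run of a walk in $F(G)$ uses at most one edge of $G$. The second coordinate changes by the height of the walk plus the signed weight of the edges used. The frame validates $\f^m\le\f^n$ whenever $m\equiv n\pmod g$ and $n\ge1$. It therefore validates all axioms of form ($\alpha$). By Lemmas~\ref{lem:shape} and~\ref{lem:period}(b,d) it also validates $L_0$, which has no confluence axiom.

Consider an axiom of form ($\beta$) whose consequent has $k$ runs. Its \emph{cost} is $k-1$ if $k$ is odd and $\Pi$ is a power of the first letter of $\Sigma$, and $k-2$ otherwise. Among those outside $L_0$, choose one of least cost $n$, and note that $n\ge2$. Apply Lemma~\ref{lem:graph} with this $n$ and a path $X$ specified below.

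\textbf{Condition (T1).} All these axioms hold in $F(\widehat G_i)$. For cost $k-2$, the consequent relates all pairs. Its first and last runs adjust the side of the graph if necessary, and by (b) its inner runs follow a walk of any required weight. For cost $k-1$, we may take the axiom to be $\f^m\le\Sigma$ with $\Sigma$ starting in $\f$. If the $\f^m$-walk ends at an upper vertex, let the first run go there and the other runs follow a closed walk of the required weight. Otherwise the $\f^m$-walk stays at a lower vertex, and the first $k-1$ runs follow such a closed walk.

\textbf{Conditions (T2) and (T3).} By symmetry, let the consequent of the chosen axiom begin with $\f$. The path $X$ starts at an upper vertex $x$ and has all weights $0$. Its length is chosen as follows.
\begin{itemize}
\item If $h(\Pi)\equiv h(\Sigma)\pmod g$, it has $k$ edges. By Lemma~\ref{lem:period}(a), the shape of $\Pi$ is not a subsequence of that of $\Sigma$. So it contains the alternating string of length $k$ that starts with $\p$, and the cost is $k-2$.
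\item Otherwise it has one edge if $k$ is odd and $\Pi$ contains $\p$, and no edge in the other cases.
\end{itemize}
In every case the string of $X$ is a subsequence of $\Pi$. Let $T=F(\widehat G)$, start at $((x,0),0)$, and put $Y_j=\{((y,z),h(\Pi))\mid z_j=0\}$. A $\Pi$-walk that follows $X$, and otherwise stays at its vertex, gives (T2).

Consider a $\Sigma$-walk from the starting point to some $((y,z),h(\Pi))$. Its first run uses no edge, since $x$ is upper. If the cost is $k-2$, its last run uses none either, since $y$ is upper for even $k$ and lower for odd $k$. So it projects to a walk of length at most $n$ and weight $h(\Pi)-h(\Sigma)$. That walk is either shorter than $X$ or has nonzero weight, so it does not reduce to $X$. Now (c) gives (T3).
\end{proof}

\begin{lemma}\label{lem:alpha}
If form ($\alpha$) occurs, then $L$ has an $N$-twist for every $N\ge2$.
\end{lemma}

\begin{proof}
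Choose such an axiom $\f^m\le\f^n$ outside $L_0$ with $m$ least. To each frame below we add two reflexive points with new colors, one a successor of all points and one a predecessor of all points. Every string with at least two runs then relates all pairs. A forward walk that meets a new point can be given any positive length. So for (T1) it suffices to check the axioms $\f^k\le\f^l$ on the other points. We check those among the listed axioms of $L_0$ and those of form ($\alpha$) outside $L_0$. All of them have $l\ge1$ and $k\equiv l\pmod d$.

\textbf{The case $m=0$.} Here $d\ge2$. The points are the pairs $(z,r)$ with $z\in\Z^N$ and $r\in\Z_d\setminus\{1\}$, and the triples $(z,1,j)$ with $z_j$ odd. There is an edge whenever $z$ weakly increases in every coordinate and $r$ increases by one. The color of a point omits $z$. Start at $(0,0)$ and put $Y_j=\{(z,0)\mid z_j=0\}$.

Deleting the $i$-th coordinate is a bounded morphism. In its image every $z$ carries points for all $r$, using $(z,1,i)$ for $r=1$, so all the required axioms hold there. Condition (T2) is trivial. After passing through the color $(1,j)$, a forward walk from $(0,0)$ has $z_j\ge1$, which gives (T3).

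\textbf{The case $m\ge2$.} By Lemma~\ref{lem:period}(d), $L_0$ has no density or reflexivity axiom. Let $G$ contain a forward path of length $m$ from $x$ to $y$. For each nonzero $c\in\Z_2^N$ add a directed cycle of length $d$, an edge carrying $c$ from $x$ into the cycle, and an edge from the cycle to $y$. Place these edges so that all forward walks from $x$ to $y$ have length $m$ modulo $d$. All other edges carry $0$, and each vertex of $G$ has its own color. In $T$, relate two vertices of $\widehat G$ if a forward walk with length in $1+S$ joins them. Start at $(x,0)$ and put $Y_j=\{(y,z)\mid z_j=0\}$.

The corresponding frame over $\widehat G_i$ validates the transitivity axioms of $L_0$. If a forward walk in $\widehat G_i$ meets a cycle, then going around the cycle shows that, in this frame, its ends are joined by walks of every positive congruent length. Any other forward walk of length at least $m$ is a copy of the whole path. It has a parallel walk through the cycle whose vector is nonzero only in coordinate $i$. By the minimality of $m$, (T1) follows.

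Since $m\ge2$, consecutive vertices of the path are joined only along the path, which gives (T2). Consider an $\f^n$-walk from $(x,0)$ to $(y,z)$. If its second point lay on the path, then $m$ would be a sum of $n$ members of $1+S$, and the axiom would be in $L_0$. So its second point lies on the cycle of some $c$, and $z=c\ne0$. This gives (T3).
\end{proof}

We can now put the two halves together.

\begin{theorem}\label{thm:main}
For a serial general path logic $L$, the following are equivalent:
\begin{enumerate}
\item[(1)] $L$ has an analytically complete logical calculus;
\item[(2)] $\LKt+\spl$ is analytically complete for $L$;
\item[(3)] $L$ has Craig interpolation;
\item[(4)] $L$ has Lyndon interpolation;
\item[(5)] $L$ is tame.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:use}--\ref{lem:listed}, (5) implies (2) and (4), and these imply (1) and (3), respectively.

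Suppose that $L$ is not tame. By Lemmas~\ref{lem:kinds} and~\ref{lem:five} it is of one of the kinds I--IV. Let $L_0$ be the serial logic generated by the listed axioms of $L$ if $L$ is of kind II, and by its short axioms otherwise. Then $L_0$ is tame, of the same kind, saturated, and different from $L$. Lemmas~\ref{lem:nontrans}--\ref{lem:alpha} provide an $N$-twist for every $N\ge2$, and Lemma~\ref{lem:twist} refutes (1) and (3).
\end{proof}

\begin{corollary}\label{cor:nonserial}
Let $L$ be any general path logic. If $L+\f\top+\p\top$ is not tame, then $L$ has none of the properties (1)--(4).
\end{corollary}

\begin{proof}
Use the twists of the serial extension. In the proof of Lemma~\ref{lem:twist}, conjoin to $A_1$ finitely many boxed copies of $\f\top\land\p\top$, enough to make the $A_i$ jointly inconsistent in $L$. These conjuncts contain no atoms and are true in $T$.
\end{proof}

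\begin{example}
By the argument for kind I, neither $\Kt+(\p\f\le\f\p)$ nor $\Kt+(\f\le\f\f)$ has an analytically complete logical calculus. Both acquire one when seriality and $\f\f\le\f$ are added. Transitivity does not always help. The serial logic of $\f\f\le\f$ and $\f^2\le\f^3$ falls under Lemma~\ref{lem:alpha}, and tense $\mathsf{S4}$ with $\p\f\p\f\le\f\p\f\p$ falls under Lemma~\ref{lem:beta}.
\end{example}

\section{Deciding Whether Structural Rules Can Be Eliminated}

\begin{theorem}\label{thm:decide}
Given a finite set $GP$ of general path axioms, one can decide whether $\Kt+\f\top+\p\top+GP$ has the properties of Theorem~\ref{thm:main}. If it does, one can compute a tame axiomatization.
\end{theorem}

\begin{proof}
Start with the least serial logic as $L_0$. Compute the traces in the order in which they appear in Section~5. Whenever one is missing from $L_0$, add it and start again. If $L_0$ becomes of kind V, then so is $L$, and the proof of Lemma~\ref{lem:five} computes short axioms. Otherwise $L_0$ stays tame, since a short axiom of a logic of kind II is trivial or, up to inversion, listed.

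These steps are effective. Let $J$ be a language that contains $\f$ and is closed under substitution and cancellation. Take an oriented tree in which every vertex has infinitely many successors and predecessors, and relate two vertices if the path between them has its string in $J$. This frame validates $\Pi\le\f$ exactly for $\Pi\in J$. The languages of kinds I, III and IV, as well as $\f^*$, have these closure properties. Moreover, all listed axioms hold in $(\Z,\le)$, where $\Pi\le\f$ requires $\Pi\in\f^*$. With Lemma~\ref{lem:kinds}, this lets us read the kind of $L_0$ from its generators, and decide its short axioms in kinds I, III and IV. In kind II, $L_0$ is finitely axiomatized and has the finite model property by Lemma~\ref{lem:listed}, so it is decidable uniformly in its axioms.

The process terminates. There are finitely many tame logics of kinds I, III and IV. In kind II the monoid $S$ can grow only finitely often, and for fixed $S$ there are finitely many inequivalent listed axioms besides the transitivity axioms. Once $L_0$ is saturated, the proofs of Section~5 either discard every axiom, so that $L=L_0$, or provide twists.
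\end{proof}

Seriality cannot be dropped. The reason is that frames with first and last moments can encode several relations by oriented paths, a device used by Feder and Vardi~\cite{FV}.

\begin{theorem}\label{thm:undecide}
For each of the properties (1)--(4), it is undecidable whether $\Kt+GP$ has it, given an arbitrary finite set $GP$ of general path axioms.
\end{theorem}

\begin{proof}
By the Novikov--Boone theorem there is a finitely presented group with undecidable word problem~\cite{Rot}. Let its generators be $\gamma_1,\dots,\gamma_{k-1}$, and let $\gamma_k$ be a further symbol. For $1\le i\le2k$ put $\Lambda_i=\f^{i+1}\p\f^{2k+2-i}$. Code $\gamma_j$ by $\Lambda_{2j-1}\Lambda_{2j}^-$, code $\gamma_j^{-1}$ by the inverse string, and identify words with their codes.

Given a graph with edges labeled by the $\gamma_j$, replace each edge by a fresh path whose string is its code. The resulting frame has levels $0,\dots,2k+2$. A $\Lambda_i$-walk runs from the lowest level to the highest and meets neither in between. It therefore crosses one half of a coding path, and since the lengths agree, that half has string $\Lambda_i$. So $R_{\gamma_j}$ is exactly the set of edges labeled $\gamma_j$.

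For a nonempty group word $w$, let $L_w$ have the axioms
\[
cc^-\le\e,\qquad cc^-\le c'(c')^-,\qquad r\le\e,\qquad \gamma_kw\gamma_k\le\gamma_k\gamma_k.
\]
Here $c,c'$ range over the generators and their inverses, and $r$ ranges over the relators.

Suppose that $w=1$ in the group. The frames produced by Lemma~\ref{lem:short} validate $cc^-\le\e$, $r\le\e$ and $c\top\to c'\top$. So the generators define an action of the group on the points satisfying $c\top$. The axioms $cc^-\le c'(c')^-$ follow. The last axiom follows too, because $R_w$ is included in the identity. Thus $L_w$ is repairable, and it has (1)--(4) by Lemma~\ref{lem:use}.

Suppose that $w\ne1$. Extend the Cayley graph by new vertices $x,y$ and by $\gamma_k$-edges from $x$ to $1$ and from $w$ to $y$. For each nonzero $z\in\Z_2^N$ add a path of two $\gamma_k$-edges from $x$ to $y$. Its first edge carries $z$, and all other edges of this graph $G$ carry $0$. Let $T$ be the frame coding $\widehat G$. Color the inner points of each added path by its vector, and give all other points one common color. Start at $(x,0)$ and put $Y_j=\{(y,z)\mid z_j=0\}$.

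The only $\gamma_kw\gamma_k$-walks lead from $(x,z)$ to $(y,z)$. In each $\widehat G_i$ they have parallel $\gamma_k\gamma_k$-walks, and the other axioms hold there as well. In $\widehat G$, a $\gamma_k\gamma_k$-walk from $(x,0)$ follows an added path of some color $z\ne0$ and ends in $(y,z)$. This is an $N$-twist for each $N\ge2$, so $L_w$ has none of (1)--(4).
\end{proof}

\section{Concluding Remarks}

Over serial frames, the restriction to path axioms in~\cite{CLRT} is nearly forced. For a general path logic without a transitivity axiom, structural rules can be replaced by an analytic logical calculus only if the logic already has short axioms. With transitivity, the further possibilities are exactly density, periods and confluence. The number of formula variables in a rule makes no difference: if some bounded number suffices, then $\LKt$ needs only additional rules with one.

Three questions remain open. First, the split rule includes analytic cut, and we have not determined which tame logics have cut-free logical calculi. Second, our completeness proof is semantic, so it gives no local transformation of labeled derivations and no bound on proof size. Third, without seriality we have the necessary condition of Corollary~\ref{cor:nonserial} and the undecidability result, but we do not know whether properties (1)--(4) remain equivalent. The same is unknown for several pairs of tense operators.

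\end{document}
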